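\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks=true,allcolors=teal]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\bsigma}{{\boldsymbol{\sigma}}}
\newcommand{\brho}{{\boldsymbol{\rho}}}
\newcommand{\balpha}{{\boldsymbol{\alpha}}}
\newcommand{\rr}{\mathbb{R}}
\newcommand{\cD}{\mathcal{D}}
\DeclareMathOperator{\plu}{plu}

\title{When Incomplete Votes Suffice:\\ Computing Voting Rules on Structured Domains}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Plurality and single transferable vote (STV) cannot be computed by asking voters to rank fewer than all $m$ candidates. We determine which preference domains escape this impossibility. On any domain closed under deleting candidates and reweighting voters, queries of bounded size compute plurality exactly when they compute STV, exactly when they compute all positional scoring rules, and exactly when a certain VC dimension of the domain is finite. A second VC dimension decides whether they compute every voting rule. For $d$-dimensional Euclidean preferences with unknown positions and $m\ge 2d+2$, the smallest sufficient query size is $d+2$ for plurality and STV, and $2d+2$ for all rules at once. These results assume exact answers about the population. We also show that sampled voters suffice for estimation. For each fixed value $d$ of the relevant dimension, an algorithm that does not know the domain estimates all scores, or the entire profile, to within $\varepsilon$ in polynomial time. It uses $m^{O(d)}/\varepsilon^2$ voters, each answering one query of size $O(d)$, and the exponent must grow linearly with $d$. The main tool is a stability theorem: for fixed $d$, a distribution on $\{0,1\}^n$ whose support has VC dimension at most $d$ can be recovered from its $(d+1)$-wise marginals with errors amplified by a factor of only $n^{O(d)}$.
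\end{abstract}

\section{Introduction}

An online deliberation platform may collect hundreds of proposals, of which each participant reads a handful. The platform never sees a complete ranking. What it can learn, by showing the same few proposals to many people, is how the population ranks each small subset.

\citet{HHT24} asked which voting rules can be computed from this information. In their model, an algorithm may query any $t$ of the $m$ candidates and receives the distribution of the voters' rankings of them. Their answer is mostly negative. Only a $t$-dimensional space of positional scoring rules can be computed, and neither plurality nor single transferable vote (STV) can be computed for any $t<m$.

Their hard instances contain exponentially many rankings, arranged in a parity pattern. Most models of real electorates look different. Voters and candidates are placed on a left--right axis, or in an issue space with a few dimensions, or preferences are derived from a few features. A platform may believe that some such structure is present without knowing the axis, the positions, or even the kind of model. This raises two questions. Which kinds of structure make small queries sufficient? And when they are sufficient in principle, can the answer be extracted from a feasible number of voters?

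\subsection{Contributions}

We answer the first question for every \emph{domain}, by which we mean a class of profiles closed under deleting candidates and reweighting voters. Two parameters govern the answer. The \emph{pivot dimension} $p$ is the size of the largest set of candidates that voters split in all possible ways above and below one further candidate. The \emph{pairwise dimension} $q$ is the size of the largest set of pairs that voters orient in all possible ways. Queries of size $p+2$ compute all scoring rules and STV, while plurality and STV each require size at least $p/\log(p+1)$ (Theorem~\ref{thm:pivot}). Queries of size $2q+2$ determine the entire profile, and hence the outcome of every rule, while size $q/\log(2q)$ is necessary for this (Theorem~\ref{thm:pairwise}). In particular, on any domain, either bounded queries compute all scoring rules and STV, or they compute neither plurality nor STV.

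For the spatial model we find the exact thresholds (Theorem~\ref{thm:euclid}). Suppose that voters and candidates lie at unknown points of $\rr^d$, and that $m\ge2d+2$. Plurality and STV can be computed if and only if $t\ge d+2$, and all rules can be computed if and only if $t\ge 2d+2$. In the plane, for instance, ballots with four candidates determine the STV winner and ballots with six determine everything, however large $m$ is. The transition is abrupt. For $t\le d+1$, the scoring rules whose order of the candidates can be computed are exactly those that \citet{HHT24} found for unrestricted preferences.

The second question is harder, because reconstruction inverts a large linear system and could magnify sampling error enormously. Our main technical result, Theorem~\ref{thm:stable}, shows that the magnification is polynomial for \emph{every} set system of bounded VC dimension. This gives a polynomial-time algorithm that needs only an upper bound $d$ on the pivot or pairwise dimension. For fixed $d$, it estimates all scores or the whole profile, respectively, to within $\varepsilon$ from $m^{O(d)}/\varepsilon^2$ voters, using the query sizes above (Theorem~\ref{thm:sample}). So there is no domain on which exact bounded queries compute plurality but estimating the scores takes superpolynomially many voters. Finally, an exponent linear in $d$ is necessary, already for Euclidean preferences with known candidate positions (Theorem~\ref{thm:lower}).

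\subsection{Related Work}

The closest work is that of \citet{HHT24}, whose model we use and whose parity construction we adapt. It builds on \citet{BS20}, who study scoring rules when voters rank random subsets, and on \citet{HKPTW23}, who study approval queries. The same information model has since been used to study metric distortion \citep{CRTW25,Cai26}. \citet{Chi24} show that, without structural assumptions, approximating top-choice probabilities takes subsets of size about $\sqrt m$. \citet{MW22} identify a mixture of $k$ rankings from groups of $O(\log k)$ comparisons, a bound that grows with $m$ on the domains we consider.

Structured domains are surveyed by \citet{ELP22}. Much of the work on eliciting them learns one voter's ranking through a sequence of adaptive questions \citep{Con09,JN11}, whose number grows with $m$. Recent papers treat incomplete information in geometric models: \citet{Imb24} consider uncertain voter positions, \citet{Spr26} elicit spatial approval ballots, and \citet{Ge26} estimate moments of linear utilities from few comparisons per voter. These use the candidates' coordinates. Our algorithm neither uses nor computes an embedding, which matters because recognizing $d$-Euclidean profiles is $\exists\rr$-complete for $d\ge2$ \citep{Pet17}.

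On the technical side, it is classical that every function on a set system of VC dimension $d$ is a polynomial of degree at most $d$ \citep{FP83,Smo97}. Theorem~\ref{thm:stable} is a quantitative form of this fact. Short inclusion--exclusion formulas are known for geometric set systems \citep{NW92}, and formulas of quasi-polynomial size for arbitrary ones \citep{GMPST15}. The nearest result to ours is the partial identification method of \citet{WY16}. It recovers a distribution with $k$ atoms from marginals on $\log k$ coordinates, amplifying errors by $k^{O(\log k)}$. We borrow their idea of repeatedly passing to a subcube with fewer atoms, but we need a constant number of coordinates and a polynomial loss. \citet{DST16} obtain a polynomial bound in a different model, where each sample reveals a noisy copy of every coordinate.

\section{Preliminaries}

\subsection{Voter preferences}

Let $[s]=\{1,\dots,s\}$. Logarithms are in base two. A \emph{profile} $\bsigma$ is a probability distribution over the strict rankings of a set $C$ of $m$ candidates. Its restriction to $S\subseteq C$ is $\bsigma|_S$. For a candidate $a$, the \emph{upper set} of $a$ is the random set of candidates that a voter drawn from $\bsigma$ ranks above $a$.

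A \emph{domain} $\cD$ is a class of profiles, on candidate sets of any size, with two closure properties. If $\bsigma\in\cD$, then $\cD$ contains every restriction $\bsigma|_S$, and it contains every profile whose support is a subset of the support of $\bsigma$. Our main example is the domain of \emph{$d$-Euclidean} profiles. In these, candidates and voters can be placed in $\rr^d$ so that every voter ranks the candidates by increasing distance, without ties.

A set $F\subseteq\{0,1\}^n$ \emph{shatters} a set of coordinates if all patterns on those coordinates occur in $F$. Its \emph{VC dimension} is the largest size of a shattered set. If this is at most $d$, then $|F|\le(n+1)^d$ by the Sauer--Shelah lemma \citep{Sau72,She72}. We encode rankings as strings in two ways.
\begin{itemize}
\item The \emph{pivot encoding} at $a$ has one bit for each $b\ne a$, recording whether $b$ is above $a$. The \emph{pivot dimension} of a profile is the VC dimension of its support in this encoding, maximized over $a$.
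\item The \emph{pairwise encoding} has one bit for each pair of candidates, recording their order. The \emph{pairwise dimension} of a profile is the VC dimension of its support in this encoding.
\end{itemize}
The dimensions of a domain are the suprema over its profiles. The pivot dimension never exceeds the pairwise dimension.

The $d$-Euclidean domain has pairwise dimension at most $d$. Indeed, each comparison is the sign of an affine function of the voter's position. Any $d+1$ such functions $g_i$ satisfy an identity $\sum_i\beta_ig_i=\text{constant}\le0$ with $\beta\neq0$, so their signs cannot all agree with those of the nonzero $\beta_i$. The same bound holds when utilities are linear in $d$ features.

Single-crossing profiles have pairwise dimension at most one, since two pairs show at most three patterns along the order of the voters. Single-peaked profiles have pivot dimension at most one: two candidates on opposite sides of $a$ are never both above it, and of two on the same side, the farther is above $a$ only if the nearer is. Their pairwise dimension is infinite. On the axis $x_k,\dots,x_1,y_1,\dots,y_k$, a voter may rank the pairs $\{x_1,y_1\},\{x_2,y_2\},\dots$ in turn and order each pair freely.

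\subsection{Voting rules}

A \emph{voting rule} maps each profile to a nonempty set of winners. For $\balpha\in\rr^m$, the \emph{$\balpha$-score} of a candidate is the expectation of $\alpha_j$, where $j$ is its position in a random voter's ranking. The corresponding \emph{scoring rule} selects the candidates of highest score. \emph{Plurality} has $\balpha=(1,0,\dots,0)$, and we write $\plu_\bsigma(c)$ for its scores. \emph{STV} repeatedly deletes a candidate of lowest plurality score among those remaining. Its winners are the candidates who survive under some way of breaking ties. The \emph{modal ranking rule} selects the top candidates of the most common rankings \citep{CPS14}.

The distribution of the upper set of $a$ determines every score of $a$ in every restriction $\bsigma|_S$. These distributions therefore determine the outcomes of all scoring rules and of STV.

\subsection{Query model}

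An \emph{exact query of size $t$} names a set $Q$ of at most $t$ candidates and returns $\bsigma|_Q$. Two profiles are \emph{$t$-indistinguishable} if they give the same answer to every such query. A rule is \emph{$t$-computable} on $\cD$ if some algorithm making queries of size $t$ outputs a winner with probability greater than $1/2$ on every profile in $\cD$. Our exact algorithms are deterministic. Our impossibility results exhibit two $t$-indistinguishable profiles with no correct output in common, so they apply to randomized algorithms making any number of queries.

A \emph{sampled query} names $Q$ and returns the ranking of $Q$ by one new voter, drawn independently from $\bsigma$. We use sampled queries in Section~\ref{sec:sample}.

Let $R_{m,t}$ be the space of vectors $\balpha\in\rr^m$ for which $\alpha_j$ is a polynomial in $j$ of degree less than $t$. \citet{HHT24} describe this space by a basis of $t$ such polynomials. Following \citet{BS20}, they show that if $\balpha\in R_{m,t}$, then the $\balpha$-scores of every profile can be computed from exact queries of size $t$. They also show that no other scoring rule is $t$-computable on all profiles.

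\section{A Stable Reconstruction}\label{sec:stable}

This section concerns binary strings, and all of our positive results rest on it. A \emph{cylinder of width $w$} is a subset of $\{0,1\}^n$ obtained by fixing the values of $w$ coordinates. For $\mu:\{0,1\}^n\to\rr$ and a cylinder $Z$, write $\mu(Z)=\sum_{x\in Z}\mu(x)$. We call $\mu$ \emph{$(d,\eta)$-small} if its support has VC dimension at most $d$ and $|\mu(Z)|\le\eta$ for every cylinder $Z$ of width at most $d$. In our applications, $\mu$ is the difference of two distributions that small queries can barely tell apart.

\begin{lemma}\label{lem:reduce}
If $\mu$ is $(d,\eta)$-small, then $|\mu(Z)|\le(d+1)^w\eta$ for every cylinder $Z$ of width $w$.
\end{lemma}
\begin{proof}
We use induction on $w$. The claim holds for $w\le d$. Otherwise, choose $d+1$ of the coordinates fixed by $Z$. Some pattern on them does not occur in the support of $\mu$. Changing one bit at a time toward that pattern gives cylinders $Z=Z_0,Z_1,\dots,Z_s$ with $s\le d+1$ and $\mu(Z_s)=0$. Each $Z_{i-1}\cup Z_i$ is a disjoint union and is a cylinder of width $w-1$. Hence
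\[
\mu(Z)=\sum_{i=1}^s(-1)^{i-1}\mu(Z_{i-1}\cup Z_i),
\]
and the bound follows.
\end{proof}

The case $\eta=0$ is the classical fact mentioned in the introduction. It applies when both distributions lie on one set of small VC dimension. Looking at one more coordinate removes the need to know that set.

\begin{lemma}\label{lem:unique}
Let $P$ be a distribution on $\{0,1\}^n$ whose support has VC dimension at most $d$. If $P'$ is any distribution that agrees with $P$ on all cylinders of width at most $d+1$, then $P'=P$.
\end{lemma}
\begin{proof}
On any $d+1$ coordinates, some pattern has probability zero under $P$, and therefore also under $P'$. So the union of the two supports has VC dimension at most $d$. Apply Lemma~\ref{lem:reduce} to $P-P'$ with $\eta=0$.
\end{proof}

For a single string, the bound in Lemma~\ref{lem:reduce} is exponential in $n$. To make it polynomial, we show that a function with small support has a large value on some cylinder of width about $\sqrt n$, and then recurse on the coordinates of that cylinder. The first step is to separate many strings using narrow cylinders.

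\begin{lemma}\label{lem:separate}
Let $X\subseteq\{0,1\}^n$ have $K\ge1$ elements, and let $r=\lceil\sqrt n\rceil+1$. There are at least $\sqrt K$ pairwise disjoint cylinders that each meet $X$ and have width at most $r\log K$.
\end{lemma}
\begin{proof}
We use induction on $K$. For $K=1$, take the whole cube. For $K\ge2$, repeatedly choose a coordinate on which the remaining strings disagree, and set aside those with the minority value, breaking ties arbitrarily. Stop when one string remains. This partitions $X$ into groups $X_1,\dots,X_s$, the last of which is that string, using distinct coordinates $j_1,\dots,j_{s-1}$. Thus $s\le n+1$, and every group has size $K_i\le K/2$.

Let $I$ index the $r$ largest groups, or all groups if $s\le r$. For $i\in I$, define a cylinder $Z_i$ by fixing the majority value at $j_{i'}$ for each $i'\in I$ with $i'<i$, and, if $i<s$, the minority value at $j_i$. These cylinders are pairwise disjoint and have width at most $r$, and $X_i\subseteq Z_i$.

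Apply the induction hypothesis to each $X_i$ with $i\in I$, and intersect the resulting cylinders with $Z_i$. We obtain at least $\sum_{i\in I}\sqrt{K_i}$ pairwise disjoint cylinders. Each meets $X$ and has width at most $r+r\log(K/2)=r\log K$. If $s\le r$, this sum is at least $\sqrt K$. Otherwise,
\[
\Big(\sum_{i\in I}\sqrt{K_i}\Big)^2\ \ge\ \sum_{i\in I}K_i+r(r-1)\min_{i\in I}K_i\ \ge\ K,
\]
because at most $n\le r(r-1)$ groups were left out, and none is larger than $\min_{i\in I}K_i$.
\end{proof}

\begin{lemma}\label{lem:isolate}
If $\mu:\{0,1\}^n\to\rr$ is nonzero and its support has at most $k$ elements, then some cylinder $Z$ of width at most $(\sqrt n+2)(\log k)^2$ satisfies
\[
|\mu(Z)|\ge\frac{\|\mu\|_\infty}{2k^6}.
\]
\end{lemma}
\begin{proof}
Start with $Z=\{0,1\}^n$ and repeat the following step. Let $a_1\ge a_2\ge\cdots$ be the nonzero values of $|\mu|$ on $Z$. If $\sum_{i\ge2}a_i\le a_1/2$, stop. In that case $|\mu(Z)|\ge a_1/2$.

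Otherwise, since $\sum_{i\ge2}i^{-3}<1/2$, there is a $K\ge2$ with $a_K\ge a_1/K^3$. Apply Lemma~\ref{lem:separate} to the $K$ strings with the largest values. This gives $g\ge\sqrt K$ disjoint cylinders, so $g\ge2$. Intersect $Z$ with the one that contains the fewest support points of $Z$. The number of support points in $Z$ falls by a factor of at least $g$. The largest value of $|\mu|$ on $Z$ falls by a factor of at most $K^3\le g^6$. The width grows by at most $(\sqrt n+2)\log k$.

The cylinder always contains a support point, so the product of the numbers $g$ over all steps is at most $k$. Hence there are at most $\log k$ steps, and at the end $a_1\ge\|\mu\|_\infty/k^6$.
\end{proof}

\begin{theorem}\label{thm:stable}
For every $d\ge1$ there is a constant $A_d$ such that every $(d,\eta)$-small function $\mu$ on $\{0,1\}^n$, with $n\ge1$, satisfies
\[
\sum_x|\mu(x)|\le A_d\,n^{29d}\,\eta .
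\]
\end{theorem}
\begin{proof}
Let $\kappa(n)$ be the least number such that $\|\mu\|_\infty\le\kappa(n)\eta$ for all $\eta$ and all $(d,\eta)$-small functions on at most $n$ coordinates. By Lemma~\ref{lem:reduce}, $\kappa(n)\le(d+1)^n$. Choose $n_0\ge2$, depending only on $d$, such that all $n\ge n_0$ satisfy
\[
(\sqrt n+2)\big(d\log(n+1)\big)^2\le n^{3/4}\qquad\text{and}\qquad 2(n+1)^{6d}\le n^{7d}.
\]

Let $n\ge n_0$, and let $\mu\ne0$ be $(d,\eta)$-small on at most $n$ coordinates. Its support has at most $(n+1)^d$ elements. Lemma~\ref{lem:isolate} gives a cylinder $Z$ of width at most $n^{3/4}$ with $\|\mu\|_\infty\le n^{7d}|\mu(Z)|$. Sum $\mu$ over all coordinates that $Z$ does not fix. The resulting marginal is again $(d,\eta)$-small, and $\mu(Z)$ is one of its values. Therefore
\[
\kappa(n)\le n^{7d}\,\kappa\big(\lfloor n^{3/4}\rfloor\big).
\]
Since $7+\frac34\cdot28=28$, induction gives $\kappa(n)\le(d+1)^{n_0}n^{28d}$ for all $n\ge1$. Multiplying by the size of the support, which is at most $(2n)^d$, proves the theorem with $A_d=2^d(d+1)^{n_0}$.
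\end{proof}

\section{Computable Voting Rules}\label{sec:computable}

In this section all queries are exact. We first characterize the domains on which bounded queries suffice, and then find the precise query sizes for Euclidean preferences.

\subsection{Characterization of domains}

Call a function on rankings a \emph{$t$-pattern} if it indicates that a given set of at most $t$ candidates appears in a given order. On $s$ candidates, the $t$-patterns span a space of dimension at most $s^t$, because those involving exactly $\min(s,t)$ candidates already span it. Two profiles are $t$-indistinguishable exactly when their difference is orthogonal to all $t$-patterns.

\begin{theorem}\label{thm:pivot}
Let $\cD$ be a domain of pivot dimension $p\ge1$, possibly infinite.
\begin{enumerate}
\item If $p$ is finite, queries of size $p+2$ determine the distribution of every upper set. In particular, all scoring rules and STV are $(p+2)$-computable on $\cD$.
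\item If plurality or STV is $t$-computable on $\cD$, then $p$ is finite and $t\ge p/\log(p+1)$.
\end{enumerate}
\end{theorem}
\begin{proof}
In the pivot encoding at $a$, a cylinder of width $p+1$ involves only $a$ and $p+1$ other candidates. So the first statement follows from Lemma~\ref{lem:unique}.

For the second, take a profile in $\cD$, a candidate $a$, and a set $S$ of $s\ge1$ candidates that is shattered in the pivot encoding at $a$. It suffices to show that $2^s\le(s+1)^t$. For $R\subseteq S$, let $D_R$ be the support of the profile restricted to $R\cup\{a\}$, and let $\varphi_R$ indicate that $a$ is above all of $R$. We claim that on $D_R$, the function $\varphi_R$ is a linear combination of $t$-patterns. Given the claim, all $2^s$ functions $\varphi_R$ lie in the span of the $t$-patterns on $D_S$. They are linearly independent there because $S$ is shattered, and the inequality follows.

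The claim is trivial for $R=\emptyset$. Suppose that it fails for some other $R$. Then there is a function $\mu$ on $D_R$ that is orthogonal to all $t$-patterns and has $\plu_\mu(a)>0$, where we extend $\plu$ linearly. The values of $\mu$ sum to zero, so $\plu_\mu(b)<0$ for some $b\in R$. For any profile $\brho$ with support $D_R$ and any small enough $\varepsilon>0$, the profiles $\brho\pm\varepsilon\mu$ lie in $\cD$ and are $t$-indistinguishable. We choose $\brho$ so that they have no common winner.

By shattering, $D_R$ contains a ranking $\tau_a$ with $a$ first and, for each $c\in R$, a ranking $\tau_c$ with $c$ first and $a$ second. We can therefore give $\brho$ any positive vector of plurality scores while putting arbitrarily little mass outside these rankings.

For plurality, let $a$ and $b$ tie in $\brho$, strictly ahead of all others. Then $a$ is the unique winner of $\brho+\varepsilon\mu$, and $b$ is the unique winner of $\brho-\varepsilon\mu$.

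For STV, let $r=|R|+1$. Let $a$ and $b$ tie strictly behind all others, with all scores very close to $1/r$ and very little mass outside the rankings $\tau_c$. In $\brho-\varepsilon\mu$, candidate $a$ is eliminated first. In $\brho+\varepsilon\mu$, candidate $b$ is eliminated first. From then on $a$ holds the votes of $\tau_a$ and $\tau_b$, which have mass close to $2/r$. Any other candidate $c$ only ever holds $\tau_c$ and part of the outside mass, which together are close to $1/r$. So $a$ is the unique winner. In both cases we have contradicted $t$-computability.
\end{proof}

\begin{theorem}\label{thm:pairwise}
Let $\cD$ be a domain of pairwise dimension $q\ge1$, possibly infinite.
\begin{enumerate}
\item If $q$ is finite, queries of size $2q+2$ determine the profile. In particular, every voting rule is $(2q+2)$-computable on $\cD$.
\item If every voting rule is $t$-computable on $\cD$, then $q$ is finite and $t\ge q/\log(2q)$.
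\end{enumerate}
Moreover, $q$ is finite if and only if the profiles in $\cD$ have supports of size bounded by a polynomial in $m$.
\end{theorem}
\begin{proof}
In the pairwise encoding, a cylinder of width $q+1$ involves at most $2q+2$ candidates. So the first statement follows from Lemma~\ref{lem:unique}.

Suppose that a profile in $\cD$ shatters $s$ pairs. Restrict it to the at most $2s$ candidates in those pairs, and let $D$ be the resulting support, so that $|D|\ge2^s$. If $2^s>(2s)^t$, some nonzero $\mu$ on $D$ is orthogonal to all $t$-patterns. Adding small multiples of $\pm\mu$ to the uniform distribution on $D$ gives two distinct $t$-indistinguishable profiles in $\cD$. A rule that assigns them different unique winners is not $t$-computable. This proves the second statement.

The same restriction shows that a polynomial bound on supports bounds $s$. Conversely, if $q$ is finite, the Sauer--Shelah lemma bounds every support by $m^{2q}$.
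\end{proof}

The positive statements do not require trust in the model. The answers to queries of size $d+2$ reveal whether the pivot dimension is at most $d$. If it is, Lemma~\ref{lem:unique} shows that the upper sets are determined among \emph{all} profiles. An algorithm can thus increase $d$ until this test succeeds, and its output is then correct without any assumption. The same holds for the pairwise dimension and queries of size $2d+2$.

\subsection{Spatial elections}

For Euclidean preferences, the upper bounds above are exact.

\begin{theorem}\label{thm:euclid}
Let $d\ge1$ and $1\le t\le m$, and consider the $d$-Euclidean profiles on $m$ candidates, with all positions unknown to the algorithm.
\begin{enumerate}
\item For $\balpha\in\rr^m$, the order of the candidates by $\balpha$-score can be computed with queries of size $t$ if and only if $t\ge d+2$ or $\balpha\in R_{m,t}$.
\item If $m\ge d+2$, plurality is $t$-computable if and only if $t\ge d+2$. The same holds for STV.
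\item If $m\ge2d+2$, all voting rules are $t$-computable if and only if $t\ge2d+2$. The modal ranking rule is not $t$-computable for any smaller $t$.
\end{enumerate}
\end{theorem}

The lower bounds use a version of the parity construction of \citet{HHT24}, in which the candidates are nested in a fixed order. Take candidates $a,c_1,\dots,c_t$. For $T\subseteq[t]$, let $\tau_T$ rank the $c_j$ with $j\in T$ in decreasing order of index, then $a$, and then the other $c_j$ in increasing order of index. Let $\bsigma^0$ and $\bsigma^1$ be uniform over the $\tau_T$ with $|T|$ even and odd, respectively. Exchanging the names of $a$ and $c_1$ toggles whether $1\in T$, so it exchanges the two profiles.

These profiles are $t$-indistinguishable. A query of size $t$ omits some $c_j$ or omits $a$. Toggling $j$ in the first case, or $1$ in the second, changes the parity of $T$ without changing the answer. They remain $t$-indistinguishable if further candidates are added above or below in a fixed order.

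We will realize all but one of the rankings $\tau_T$ in $\rr^{t-1}$. Then one of $\bsigma^0,\bsigma^1$ is Euclidean, and so is the other by renaming. The following lemma provides the voters.

\begin{lemma}\label{lem:realize}
Let $d+2$ candidates $c$ have vectors $e_c$ that affinely span $\rr^d$. Let $\lambda\neq0$ satisfy $\sum_c\lambda_c=0$ and $\sum_c\lambda_ce_c=0$, and let $w$ satisfy $\sum_c\lambda_cw_c>0$. If some initial segment of a ranking has positive $\lambda$-sum, then there is a $v\in\rr^d$ for which $\langle e_c,v\rangle+w_c$ strictly decreases along that ranking.
\end{lemma}
\begin{proof}
As $v\in\rr^d$ and $\beta\in\rr$ vary, the vectors $(\langle e_c,v\rangle+\beta)_c$ fill a space of dimension $d+1$, which must be $\lambda^\perp$. Choose $u$ strictly decreasing along the ranking and close to the indicator of the segment, so that $\langle\lambda,u\rangle>0$. Scale $u$ so that $\langle\lambda,u\rangle=\langle\lambda,w\rangle$. Then $u-w\in\lambda^\perp$, which gives $v$.
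\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:euclid}]
Sufficiency follows from Theorems~\ref{thm:pivot} and~\ref{thm:pairwise} and the result on $R_{m,t}$ quoted in the preliminaries. We prove necessity. Each construction uses finitely many voters, so we can always add candidates far away, whom all voters rank last in a fixed order.

\emph{Scoring rules.} Suppose that $t\le d+1$ and $\balpha\notin R_{m,t}$. If $t=1$, queries reveal nothing, and single-voter profiles give different orders.

If $t=2$, then $\balpha$ is not affine in the position, so $\alpha_1+\alpha_j\ne\alpha_2+\alpha_{j-1}$ for some $j\ge3$. On a line, place $j$ candidates near $0$, two equally weighted voters at $\pm1$, and the other candidates far away. The voters rank the $j$ candidates in opposite orders, so the two leftmost have different scores. Exchanging their names reverses their order and changes no pairwise margin.

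Now let $t\ge3$ and $h=t-1\le d$. Since $\balpha\notin R_{m,t}$, there is an $i\in[m-t]$ with
\[
\Delta:=\sum_{\ell=0}^t(-1)^\ell\binom t\ell\alpha_{i+\ell}\ne0 .
\]
Extend $\bsigma^0$ and $\bsigma^1$ by $i-1$ candidates above and the rest below. The score of $a$ minus that of $c_1$ is $2^{1-t}\Delta$ in the first profile and $-2^{1-t}\Delta$ in the second. It remains to embed these profiles.

On the unit sphere of $\rr^h$, let $e_a$ be the north pole and $e_{c_t}$ the south pole. Let $e_{c_1},\dots,e_{c_h}$ form a regular simplex at height $(h-1)/(h+1)$, centered on the polar axis. These points affinely span $\rr^h$ and have the affine dependence
\[
\lambda_a=h,\qquad\lambda_{c_t}=1,\qquad\lambda_{c_1}=\dots=\lambda_{c_h}=-\frac{h+1}{h}.
\]
Fix any $w$ with $\langle\lambda,w\rangle>0$. If $t\in T$, the first candidate of $\tau_T$ has positive $\lambda$. If $t\notin T$ and $|T|\le h-1$, the segment ending at $a$ has $\lambda$-sum at least $1/h$. So Lemma~\ref{lem:realize} provides a vector $v_T$ for every $T\ne[h]$. Place candidate $c$ at $(1-\varepsilon w_c)e_c$ and voter $T$ at $\varepsilon v_T$. Their squared distance is
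\[
1-2\varepsilon\big(\langle e_c,v_T\rangle+w_c\big)+O(\varepsilon^2),
\]
so for small $\varepsilon$ this voter has ranking $\tau_T$. Put the candidates who belong above at distinct distances less than $1$ from the origin, and those who belong below at distinct distances greater than $1$. For small $\varepsilon$, this realizes one of the two extended profiles, and renaming realizes the other.

\emph{Plurality and STV.} It suffices to treat $t=d+1$. Place $a$ at the origin and $c_1,\dots,c_t$ at the vertices of a regular simplex inscribed in the unit sphere of $\rr^d$. A voter at $v$ ranks the candidates by decreasing $\langle c,v\rangle-\|c\|^2/2$. Lemma~\ref{lem:realize}, with $\lambda_a=t$ and $\lambda_{c_j}=-1$, realizes every $\tau_T$ with $T\ne[t]$. Add any further candidates far away.

Let $\bsigma$ be whichever of $\bsigma^0,\bsigma^1$ omits $\tau_{[t]}$. Add mass $y$ to each of $\tau_\emptyset$ and $\tau_{\{1\}}$, and normalize. The result is $d$-Euclidean, and it is $t$-indistinguishable from the profile obtained by exchanging $a$ and $c_1$. So it suffices to make one of these two candidates the unique winner.

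Exactly one of $\tau_\emptyset,\tau_{\{1\}}$ occurs in $\bsigma$. Call its top candidate $x$, and let $x'$ be the other member of $\{a,c_1\}$. Before normalization, the plurality scores are
\[
2^{1-t}+y\ \text{ for }x,\qquad y\ \text{ for }x',\qquad 2^{j-1-t}\ \text{ for }c_j\ \ (2\le j\le t).
\]
With $y=1$, the unique plurality winner is $x$. For STV take $y=2^{-t}$. The distant candidates have no votes and are eliminated first. Next is $x'$, whose votes pass to $x$. Once $c_2,\dots,c_{j-1}$ are also gone, all of their votes have passed to $x$, which holds $2^{j-1-t}+2y$. So $c_j$ is uniquely last and is eliminated next. Hence $x$ is the unique winner.

\emph{Modal ranking.} Let $e_1,\dots,e_{d+1}$ be the vertices of a regular simplex inscribed in the unit sphere of $\rr^d$. Place $a_j$ at $(j-\varepsilon)e_j$, place $b_j$ at $-(j+\varepsilon)e_j$, and place any further candidates far away. For fixed $v$ and small $\varepsilon$, a voter at $\varepsilon v$ ranks the pairs $\{a_j,b_j\}$ in order of $j$, and prefers $a_j$ to $b_j$ exactly when $\langle e_j,v\rangle+1>0$. These $d+1$ numbers can take any values that sum to $d+1$. So every orientation of the pairs is realized, except the one in which every $b_j$ wins.

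Take the uniform distribution on the orientations whose parity differs from that of the missing one. Add unit mass to each of the two orientations in which $a_2,\dots,a_{d+1}$ all win, and normalize. Exactly one of these two has the chosen parity, so it is the unique most common ranking. Exchanging $a_1$ and $b_1$ therefore changes the winner. This exchange flips the parity and preserves the added mass. A query of size $2d+1$ omits a member of some pair, so it cannot detect the change.
\end{proof}

\section{Sample Complexity}\label{sec:sample}

We now replace exact queries by sampled ones. The support of the profile is unknown, and searching over all possible supports would take too long. The algorithm instead reads an approximation of the support off the patterns that it rarely or never sees.

\begin{theorem}\label{thm:sample}
There is an absolute constant $c$ such that for every $d\ge1$ there are a constant $B_d$ and an algorithm with the following guarantee. Given $\varepsilon,\delta\in(0,1/2)$, it makes at most
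\[
B_d\,m^{cd}\,\varepsilon^{-2}\log(1/\delta)
\]
non-adaptive sampled queries and runs in time polynomial in this bound. With probability at least $1-\delta$:
\begin{enumerate}
\item if $\bsigma$ has pivot dimension at most $d$ and the queries have size $d+2$, it outputs the distribution of every candidate's upper set to within total variation distance $\varepsilon$;
\item if $\bsigma$ has pairwise dimension at most $d$ and the queries have size $2d+2$, it outputs a profile within total variation distance $\varepsilon$ of $\bsigma$.
\end{enumerate}
Both statements remain true if $\bsigma$ is only within total variation distance $\varepsilon/(B_dm^{cd})$ of a profile with the stated dimension.
\end{theorem}
\begin{proof}
For the first statement, we run the procedure below on the pivot encoding at each candidate. For the second, we run it once on the pairwise encoding. In either case the strings have length $n\le m^2$. There are at most $N=(2n+1)^{d+1}$ cylinders of width at most $d+1$, which we call \emph{narrow}. One query of the permitted size reveals whether a voter lies in a given narrow cylinder. Set
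\[
\eta=\frac{\varepsilon}{(2N+2)A_d\,n^{29d}},
\]
where $A_d\ge1$ is the constant of Theorem~\ref{thm:stable}. Let $P$ be the encoding of a profile of dimension at most $d$ that is within distance $\eta/2$ of $\bsigma$.

Estimate the probability of each narrow cylinder from $O(\eta^{-2}\log(mN/\delta))$ voters. By Hoeffding's inequality, with probability at least $1-\delta$ all estimates are within $\eta/2$ of their values under $\bsigma$, and so within $\eta$ of their values under $P$. Assume that this happens. Call a narrow cylinder \emph{light} if its estimate is at most $\eta$. The algorithm has two further steps.
\begin{enumerate}
\item List the set $\widehat F$ of strings that lie in no light cylinder. In the pairwise encoding, keep only the strings that encode rankings.
\item By linear programming, find a distribution $\widehat P$ on $\widehat F$ that minimizes the largest discrepancy from the estimates over all narrow cylinders. Output $\widehat P$.
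\end{enumerate}

Let $F^+$ be the set of strings that lie in no narrow cylinder of $P$-probability zero. Any $d+1$ coordinates carry such a cylinder, so $F^+$ has VC dimension at most $d$. It contains the support of $P$. It also contains $\widehat F$, because narrow cylinders of probability zero are light.

To list $\widehat F$, extend prefixes one coordinate at a time, and discard a prefix as soon as it matches a light cylinder on its coordinates. By the same argument, the surviving prefixes of each length have VC dimension at most $d$. So there are at most $(n+1)^d$ of them, and both steps take polynomial time. If a list exceeds this size, or $\widehat F$ is empty, the algorithm halts with an arbitrary output. This does not occur under our assumption.

Each light cylinder has $P$-probability at most $2\eta$, so $P(\widehat F)\ge1-2N\eta>0$. Conditioning $P$ on $\widehat F$ changes the probability of any event by at most $2N\eta$. The linear program therefore has value at most $(2N+1)\eta$, and $\widehat P$ differs from $P$ by at most $(2N+2)\eta$ on every narrow cylinder. Both distributions are supported on $F^+$, so $\widehat P-P$ is $(d,(2N+2)\eta)$-small. Theorem~\ref{thm:stable} gives $\sum_x|\widehat P(x)-P(x)|\le\varepsilon$. Thus $\widehat P$ is within total variation distance $\varepsilon/2+\eta/2\le\varepsilon$ of the encoding of $\bsigma$.

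The total number of voters is $O(mN\eta^{-2}\log(mN/\delta))$. Both this number and the tolerance $\eta/2$ have the stated form.
\end{proof}

Combining this with the characterization shows that computability with bounded exact queries always implies efficient estimation.

\begin{corollary}\label{cor:collapse}
Suppose that plurality or STV is $t$-computable on a domain $\cD$ for some fixed $t$. Then there is an algorithm for $\cD$ that uses sampled queries of bounded size, with time and number of voters polynomial in $m$, $1/\varepsilon$ and $\log(1/\delta)$, and has the following guarantee. With probability at least $1-\delta$, its output estimates to within $\varepsilon$ the score of every candidate, in every restriction $\bsigma|_S$, under every scoring vector with entries in $[0,1]$. In particular, it finds the plurality winner if that candidate leads by more than $2\varepsilon$, and the STV winner if each eliminated candidate trails all other remaining candidates by more than $2\varepsilon$.
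\end{corollary}
\begin{proof}
By Theorem~\ref{thm:pivot}, the pivot dimension of $\cD$ is finite, so Theorem~\ref{thm:sample} applies. Each of these scores is the expectation of a $[0,1]$-valued function of an upper set.
\end{proof}

We finish by showing that the exponent in Theorem~\ref{thm:sample} has the right order, even if much larger queries are allowed.

\begin{theorem}\label{thm:lower}
Let $d\ge2$, $j=\lfloor d/2\rfloor$ and $m>j2^{j+1}$. There are two $d$-Euclidean profiles with the same candidate positions and different plurality winners, each leading by at least $2^{-j-2}$, with the following property. Any algorithm that makes adaptive sampled queries of size $t$, and finds the winner of each profile with probability at least $2/3$, needs at least
\[
\frac13\left(\frac{m-1}{t}\right)^{j}
\]
voters in the worst case.
\end{theorem}
\begin{proof}
Take the polar of a cyclic $d$-polytope with $m-1$ vertices. It is a simple polytope with $m-1$ facets, any $j$ of which meet in a face \citep[Lecture~0]{Zie95}. Index the facets by the candidates $b\ne a$, and let $h_b$ be the signed distance to the hyperplane of facet $b$, positive inside. For each set $J$ of $j$ facets, choose $v_J$ in the relative interior of their common face. By simplicity, $h_b(v_J)=0$ for $b\in J$ and $h_b(v_J)>0$ otherwise, and the functions $h_b$ with $b\in J$ have linearly independent gradients.

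Place $a$ inside the polytope, and place each $b$ at the reflection of $a$ in the hyperplane of facet $b$. Then
\[
\|v-b\|^2-\|v-a\|^2=4h_b(a)h_b(v)\qquad\text{for all }v .
\]
Choose $a$ so that, for each $J$, the numbers $h_b(a)h_b(v_J)$ with $b\notin J$ are distinct. This excludes only finitely many hyperplanes.

Number the candidates $b$ from $1$ to $m-1$. For $T\subseteq J$, move $v_J$ slightly so that $4h_b(a)h_b(v)$ equals $-\varepsilon b$ for $b\in T$ and $\varepsilon b$ for $b\in J\setminus T$. For small $\varepsilon$, the resulting voter ranks $T$ in decreasing order, then $a$, then $J\setminus T$ in increasing order, and then the other candidates in an order that depends only on $J$. Its ranking of a query $Q$ thus depends only on $J$ and $T\cap Q$.

In the first profile, choose $J$ uniformly and then a uniform $T\subseteq J$ of even size. In the second, use odd size. Candidate $a$ has plurality score $2^{1-j}$ in the first and $0$ in the second. Any other candidate is first only when it belongs to $J$, which has probability $j/(m-1)\le2^{-j-1}$. To both profiles, add mass $2^{-j}$ at a point without ties very close to one fixed candidate $b_0\ne a$, and normalize. Now $a$ wins the first and $b_0$ wins the second, each by at least $2^{-j-2}$.

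If $J\not\subseteq Q$, then $T\cap Q$ has the same distribution under both parities. So the answers to any query $Q$ in the two profiles are at total variation distance at most $\Pr[J\subseteq Q]\le(t/(m-1))^j$. Coupling the answers one voter at a time, the transcripts of $s$ adaptive queries are at distance at most $s(t/(m-1))^j$. Success with probability $2/3$ on both profiles requires this to be at least $1/3$.
\end{proof}

\section{Discussion}

Whether bounded queries can compute plurality and STV on a domain is decided by its pivot dimension, and whether they can compute everything is decided by its pairwise dimension. When the relevant dimension is finite, one algorithm handles the domain with polynomially many voters, without knowing the model behind the preferences. When the pivot dimension is infinite, the impossibility of \citet{HHT24} persists for every fixed query size. For spatial elections, the ballot length that is needed depends on the number of issues and not on the number of candidates.

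Several quantitative questions remain. For general domains, our upper and lower bounds on the query size differ by a logarithmic factor. We have not optimized the constant $B_d$ or the exponent in Theorem~\ref{thm:sample}, and both are too large for direct use in practice. Finding the exact exponent for Euclidean preferences would be a natural next step. The first part of Theorem~\ref{thm:euclid} concerns the full order of the candidates. We have not classified the scoring rules for which a winner alone can be found below the threshold $d+2$.

The most important limitation is noise. Theorem~\ref{thm:sample} tolerates only a fraction $\varepsilon/m^{O(d)}$ of voters who depart from the model. It would be valuable to know how the query size must grow when a constant fraction of the electorate has arbitrary preferences, and which rules can still be approximated in that case.

\end{document}
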